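\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prob}[thm]{Problem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Markov decision processes with observation costs:\\ the complexity of approximate and exact solution}
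\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discounted Markov decision processes with $L$ states and rational data, in which the state is revealed only at paid inspections and the action is held constant in between. The value function solves a quasi-variational inequality with infinitely many unknowns. We give a deterministic scheme that reaches accuracy $\varepsilon$ in time $\chi\cdot\poly(\ell,\log(1/\varepsilon))$, where $\ell$ is the binary length of the data and $\chi$ is a spectral index of the transition matrices. A quantitative form of the Perron--Frobenius theorem shows that $\chi\le\exp((1+o(1))\sqrt{L\ln L})$ in every model. The approximation problem is NP-hard, and under the strong exponential time hypothesis the power of $\chi$ cannot be lowered. In continuous time, by contrast, accuracy $\varepsilon$ is reached in time $\poly(\ell,\log(1/\varepsilon))$ for arbitrary generators. Exact solution in discrete time is Turing equivalent to the Positivity problem for linear recurrences of order $L-1$. It is possible for $L\le6$, and in any model for all but finitely many values of the observation cost. Whether a prescribed expected reward can be attained in discrete time is always decidable in polynomial space.
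\end{abstract}

\section{Introduction}

This article asks how hard it is to solve the observation cost model (OCM) of Reisinger and Tam \cite{RT}. In this model the controller of a Markov chain pays for each look at the state, and may change the action only on these occasions.

A fully observed discounted Markov decision process (MDP) is a linear programme, and can be solved exactly in polynomial time. In the OCM the controller must also choose how long to wait before the next inspection, and there are infinitely many choices. Good waiting times can be very long compared with the time step, for instance when a chain with fast and slow transitions is finely discretised.

Costly inspections have been studied at least since \cite{AF}. The computational work closest to ours falls into the following groups:
\begin{itemize}
\item Bellman equations in which an action and a waiting time are chosen together, in continuous time \cite{WSK,HKZ} and in discrete time \cite{HZ};
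\item truncation of the time since the last inspection, combined with a penalty scheme in \cite{RT}, and with error bounds for general open-loop actions in \cite{KN};
\item the related optimisation of timeouts in continuous-time chains, by discretising the delays \cite{BKKNR} or by locating roots of polynomials \cite{KKR}.
\end{itemize}
To our knowledge, no running time polynomial in the length of the input has been established for the OCM, and its exact solvability has not been settled.

We take a state space $\X$ with $L$ elements, a finite action set $A$, stochastic matrices $P_a$, reward vectors $r_a$, a discount factor $\gamma\in(0,1)$ and an observation cost $c>0$. Let $v^n_{a,x}$ be the optimal reward when the state $x$ was seen $n\geq1$ steps ago and the action $a$ has been applied since. By \cite{RT}, $v$ is a bounded solution of the quasi-variational inequality (QVI)
\begin{equation}\label{qvi}
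\begin{gathered}
\min\Big\{v^n_{a,x}-\gamma v^{n+1}_{a,x}-(P_a^nr_a)_x,\ \ v^n_{a,x}-(P_a^nV)_x+c\Big\}=0,\\
V_x=\max_{a\in A}\big(r_{a,x}+\gamma v^1_{a,x}\big).
\end{gathered}
\end{equation}
Here $V_x$ is the value immediately after $x$ has been observed.

\begin{prob}\label{prob}
Given rational data $(P_a,r_a)_{a\in A}$, $\gamma$ and $c$, of total binary length $\ell$, compute $V$, an optimal policy and any requested entry of $v$, either to accuracy $\varepsilon$ or exactly.
\end{prob}

Truncation at $n=N$ leaves $NL|A|$ unknowns, and the general error bounds ask for $N$ of order at least $1/(1-\gamma)$. This can be exponential in $\ell$. We show that the difficulty of Problem \ref{prob} is governed instead by the way in which the powers $P_a^n$ oscillate.

\begin{defn}\label{def:index}
For $\sigma\ge1$, let $K_\sigma=\{z\in\mathbb{C}:|1-z|\le\sigma(1-|z|)\}$. For a stochastic matrix $Q$, let $\sigma(Q)$ be the least $\sigma\geq1$ such that $K_\sigma$ contains the spectrum of $Q$, or $\infty$ if there is none. The \emph{oscillation index} of a stochastic matrix $P$, and that of the model, are
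\[
\chi(P)=\min_{q\in\{1,2,\dots\}}q\,\sigma(P^q),\qquad \chi=\max_{a\in A}\chi(P_a).
\]
\end{defn}

Our results all concern discounted rewards and constant actions between inspections.
\begin{itemize}
\item We solve Problem \ref{prob} to accuracy $\varepsilon$ in time $\chi\cdot\poly(\ell,\log(1/\varepsilon))$ (Theorem \ref{thm:scheme}). This is polynomial for reversible chains, and for chains whose holding probabilities are bounded away from zero. The general problem is NP-hard, and under the strong exponential time hypothesis $\chi$ cannot be replaced by $\chi^{1-\delta}$ for any $\delta>0$ (Theorem \ref{thm:hard}).
\item We prove that every stochastic matrix satisfies $\chi(P)\le33L^5g(L)$, where $g(L)$ is the largest order of a permutation of $L$ points (Theorem \ref{thm:PF}). The scheme is therefore subexponential in $L$ for every model.
\item We solve the continuous-time model of \cite{WSK}, with rational data, to accuracy $\varepsilon$ in time $\poly(\ell,\log(1/\varepsilon))$. No assumption on the generators is needed (Theorem \ref{thm:ct}).
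\item We show that exact solution of Problem \ref{prob} with $L$ states is Turing equivalent to the Positivity problem of order $L-1$. So are finding a bound on the optimal finite waiting times and deciding whether $V_x>\theta$ (Theorem \ref{thm:exact}). For fixed dynamics, rewards and discount factor, the obstruction is confined to at most $L|A|$ values of $c$ (Corollary \ref{cor:exact}). The question whether $V_x\ge\theta$ is always decidable in polynomial space (Theorem \ref{thm:attain}).
\end{itemize}

Several ingredients have earlier sources. The sets $K_\sigma$ are the Stolz regions familiar from the theory of Ritt operators \cite{NZ}, and polynomials on geometric time meshes are standard for parabolic equations \cite{SS}. Optimising a delay through the roots of a polynomial appears in \cite{KKR}. The possible positions of a single eigenvalue of a stochastic matrix were determined in \cite{DD,Kar}. Theorem \ref{thm:PF} is a joint statement about all the eigenvalues, and we have not seen it elsewhere. The encoding of truth assignments by residues comes from \cite{SM}; see also \cite{BP}.

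Positivity was linked to Markov chains in \cite{AAOW}, and we use Vahanwala's embedding of a recurrence of order $k$ in a chain with $k+1$ states \cite{Vah}. An equivalence with Positivity for a different problem, on uncontrolled chains with a prescribed expected stopping time, is given in \cite{CD}. Piribauer and Baier \cite{PB1,PB2} prove Positivity-hardness of strict threshold problems for several other objectives on MDPs, and leave the converse reductions open. For the OCM we obtain both directions.

Our bounds concern bit complexity. The scheme uses the ellipsoid method, and we make no claim about its speed in practice.

The paper proceeds as follows. Section \ref{sec:formulation} reduces the QVI to an equation on $\R^L$ and introduces a toy problem, from which both lower bounds are derived. Section \ref{sec:index} bounds the oscillation index. Section \ref{sec:scheme} presents the scheme and its conditional optimality, and Section \ref{sec:exact} treats exact solutions. Section \ref{sec:ct} covers continuous time.

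\subsection{Notation and standard results}\label{sub:notation}

We write $\norm{\cdot}$ for the maximum norm and its induced matrix norm, and $\one$ for the vector of ones. Inequalities and maxima of vectors are componentwise. The symbol $\poly$ stands for a polynomial that does not depend on the model. Accuracies are taken to be negative powers of two.

A rational sequence $(u_n)_{n\geq0}$ is a \emph{linear recurrence of order at most $k$} if $u_{n+k}=b_1u_{n+k-1}+\dots+b_ku_n$ for all $n$, with rational $b_i$. The \emph{Positivity problem of order $k$} asks, given the $b_i$ and the first $k$ terms, whether $u_n\ge0$ for all $n$. As far as we know, its decidability is open for $k\ge6$. The \emph{strong exponential time hypothesis} (SETH) \cite{IP} asserts that for each $\delta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.

We use the following published results.
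\begin{enumerate}
\item[(R1)] Every eigenvalue $\lambda$ of an $L\times L$ stochastic matrix, $L\ge3$, satisfies $|\im\lambda|\tan(\pi/L)\le1-\re\lambda$ \cite{DD,KS}. The eigenvalues are real for $L\le2$, so for all $L$,
\begin{equation}\label{sector}
|\im\lambda|\le\frac L\pi\,(1-\re\lambda).
\end{equation}
\item[(R2)] Landau's function satisfies $\ln g(L)\sim\sqrt{L\ln L}$ \cite{Lan}.
\item[(R3)] Let a polytope in $\R^L$ be defined by rational inequalities, each of binary length at most $b$, and be given by an exact separation oracle. A linear function of length at most $b$ can be minimised over it exactly, with $\poly(L,b)$ operations and oracle calls, at points of length $\poly(L,b)$ \cite[Theorem 6.4.9]{GLS}.
\item[(R4)] Positivity is decidable up to order $5$ \cite{OW1}, and up to order $9$ for recurrences without repeated characteristic roots \cite{OW2}.
\item[(R5)] The problem PosSLP asks whether an integer, computed from $1$ by a given straight-line programme with operations $+,-,\times$, is positive. It lies in the counting hierarchy, and hence in PSPACE \cite{ABKM}.
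\end{enumerate}

\section{Problem formulation}\label{sec:formulation}

\subsection{Inspection schedules}

Let $w_a=(I-\gamma P_a)^{-1}r_a$ be the reward for applying $a$ forever without inspection, and put
\[
B=1+c+\frac{\max_a\norm{r_a}}{1-\gamma}.
\]
For $n\in\{1,2,\dots,\infty\}$ and $U\in\R^{\X}$, with the convention $(\gamma P_a)^\infty=0$, define
\begin{equation}\label{Tan}
T_{a,n}U=\sum_{k<n}(\gamma P_a)^kr_a+(\gamma P_a)^n(U-c\one)=w_a+(\gamma P_a)^n(U-w_a-c\one).
\end{equation}
Let $\T U=\max_{a,n}T_{a,n}U$. The maximum is attained in each component, because $T_{a,n}U\to T_{a,\infty}U$. The map $\T$ is monotone and convex, and $\T(U+\delta\one)\le\T U+\gamma\delta\one$ for $\delta\ge0$. Hence it is a $\gamma$-contraction.

\begin{defn}
A \emph{schedule} $\pi$ assigns to each state $x$ an action $a(x)$ and a waiting time $n(x)\in\{1,2,\dots,\infty\}$. Its value $V^\pi$ is the fixed point of the affine $\gamma$-contraction $(T^\pi U)_x=(T_{a(x),n(x)}U)_x$.
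\end{defn}

Thus $V^\pi$ is the reward of the policy which, on seeing $x$, applies $a(x)$ and inspects again $n(x)$ steps later. This is the parametrisation used in \cite{WSK,HZ}. The next proposition relates it to the QVI.

\begin{prop}\label{prop:reduction}
The QVI \eqref{qvi} has exactly one bounded solution. The vector $V$ is the fixed point of $\T$, and
\begin{equation}\label{vformula}
v^n_{a,x}=(P_a^nw_a)_x+\max_{0\le k\le\infty}\big(P_a^n(\gamma P_a)^k(V-w_a-c\one)\big)_x .
\end{equation}
We have $\norm V\le B-c-1$, and $\T U\le U$ implies $V\le U$. Every schedule satisfies $V^\pi\le V$, and some schedule satisfies $V^\pi=V$. In particular, all entries of $V$ and $v$ are rational.
\end{prop}

\begin{proof}
Fix $a$ and $x$. Put $z_n=v^n_{a,x}-(P_a^nw_a)_x$ and $y_n=(P_a^n(V-w_a-c\one))_x$. Since $w_a=r_a+\gamma P_aw_a$, the first line of \eqref{qvi} reads $z_n=\max\{\gamma z_{n+1},y_n\}$. By iteration, its only bounded solution is $z_n=\max\{0,\sup_{k\ge0}\gamma^ky_{n+k}\}$, which is \eqref{vformula}. The second line of \eqref{qvi} then becomes $V=\T V$.

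If $\T U\le U$, the iterates of $\T$ decrease from $U$ to $V$. By \eqref{Tan} this applies to $U=(B-c-1)\one$, and $V\ge w_a$ gives the lower bound on $V$. Similarly, $T^\pi V\le V$ gives $V^\pi\le V$. Equality holds if $\pi$ attains the maxima in $\T V$. Finally, $V^\pi$ solves a rational linear system, and the maximum in \eqref{vformula} is attained.
\end{proof}

We call $\pi$ \emph{optimal} if $V^\pi=V$, and \emph{$\varepsilon$-optimal} if $V^\pi\ge V-\varepsilon\one$.

\subsection{Toy problem}\label{sub:toy}

Fix a stochastic matrix $P$, a state $x_0$ and a vector $f\ge0$ with $f_{x_0}=0$. There are two actions:
\begin{itemize}
\item \emph{run}, with transition matrix $P$ and reward $0$;
\item \emph{freeze}, with transition matrix $I$ and reward $(1-\gamma)f$.
\end{itemize}
The controller starts from $x_0$ and must decide whether to pay for an inspection at some time, in order to freeze the chain in a profitable state.

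\begin{lemma}\label{lem:toy}
Suppose that $(P^nf)_x-c\le f_x$ for all $x\ne x_0$ and $n\ge1$, and put $y_n=(P^nf)_{x_0}-c$. Then $V_{x_0}\ge\gamma^ny_n$ for all $n\ge1$. If $y_n\le0$ for all $n\geq1$, then $V_{x_0}=0$.
\end{lemma}

\begin{proof}
We have $w_{\mathrm{run}}=0$ and $w_{\mathrm{freeze}}=f$, so that
\[
T_{\mathrm{run},n}f=\gamma^n(P^nf-c\one),\qquad T_{\mathrm{freeze},n}f=f-\gamma^nc\one .
\]
From $V\ge f$ we get $V\ge\T f$, which gives the first claim. If all $y_n\le0$, then $\T f=f$, and so $V=f$.
\end{proof}

\section{The oscillation index}\label{sec:index}

The set $K_\sigma$ is a sublevel set of the convex function $|1-z|+\sigma|z|$. It is therefore convex. It contains $0$ and lies in the closed unit disc. We begin with two cases in which the index is small.

\begin{prop}\label{prop:small}
Let $P$ be an $L\times L$ stochastic matrix. If its spectrum is real, as it is for a reversible chain, then $\chi(P)\le2$. If $P_{xx}\ge\alpha>0$ for all $x$, then $\chi(P)\le2L/\alpha$.
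\end{prop}

\begin{proof}
In the first case the spectrum of $P^2$ lies in $[0,1]=K_1$. In the second case each eigenvalue satisfies $|\lambda-\alpha|\le\norm{P-\alpha I}=1-\alpha$. Squaring gives $2\alpha(1-\re\lambda)\le1-|\lambda|^2\le2(1-|\lambda|)$. By \eqref{sector},
\[
|1-\lambda|\le(1+L/\pi)(1-\re\lambda)\le(2L/\alpha)(1-|\lambda|).\qedhere
\]
\end{proof}

By the Perron--Frobenius theorem, the eigenvalues of $P$ on the unit circle are $q$-th roots of unity, where $q$ is the least common multiple of the periods of the recurrent classes. This is not enough for our purpose, because an aperiodic chain can behave periodically for an arbitrarily long time. We need one $q$ that also serves all eigenvalues near the circle, with a bound independent of the entries of $P$. We obtain it from the cycles of a random map.

\begin{thm}\label{thm:PF}
For every $L\times L$ stochastic matrix $P$ there is an integer $q$, equal to the order of a permutation of $L$ points, such that $\sigma(P^q)\le33L^5$. Consequently
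\[
\chi(P)\le33L^5g(L)=\exp\big((1+o(1))\sqrt{L\ln L}\big).
\]
\end{thm}

\begin{proof}
Write each nonzero eigenvalue as $\lambda=e^{-a+i\theta}$, with $a\ge0$ and $|\theta|\le\pi$. Call it \emph{slow} if $a\le\delta\coloneqq1/(10L^5)$.

\emph{Step 1: an eigenvector along the chain.} For a slow $\lambda$, choose a right eigenvector $z$ and a state $x_\lambda$ with $z(x_\lambda)=1=\norm z$. Let $(X_t)$ be the chain started at $x_\lambda$, and put $Z_t=e^{-i\theta t}z(X_t)$. Then $|Z_t|\le1$ and $\E Z_t=e^{-at}$, so
\[
\E|1-Z_t|^2\le2(1-e^{-at})\le2\delta t .
\]
Let $\tau\le L$ be the first time at which the chain repeats a state. Markov's inequality and a union bound over $t\le L$ show that
\begin{equation}\label{good}
|1-Z_t|\le\frac1{2L}\quad\text{for all }t\le\tau,
\end{equation}
except with probability at most $4L^2\delta L(L+1)\le8\delta L^4$.

\emph{Step 2: one map for all slow eigenvalues.} Let $F:\X\to\X$ be a random map whose values $F(y)\sim P(y,\cdot)$ are independent. The orbit of $x_\lambda$ under $F$, up to and including its first repetition, has the law of $(X_t)_{t\le\tau}$, since each step uses a new value of $F$. There are at most $L$ slow eigenvalues, and $8\delta L^5<1$. Hence there is a map $F$ whose orbits satisfy \eqref{good} for every slow $\lambda$.

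Let $q$ be the least common multiple of the cycle lengths of this map. Distinct cycles of a map are disjoint, so $q$ is the order of a permutation of $\X$.

\emph{Step 3: the argument of a slow eigenvalue.} Along the orbit of $x_\lambda$ we have $X_\tau=X_{\tau-p}$, where $p$ is the length of a cycle of $F$. Thus $Z_{\tau-p}=e^{i\theta p}Z_\tau$, and \eqref{good} gives $|1-e^{i\theta p}|\le1/L$. It follows that $\lambda^p=e^{-ap+i\varphi}$ with $|\varphi|\le\pi/(2L)$. Apply \eqref{sector} to the stochastic matrix $P^p$:
\[
|\sin\varphi|\le\frac L\pi\big((e^{ap}-1)+(1-\cos\varphi)\big).
\]
Here $1-\cos\varphi=|\sin\varphi|\tan(|\varphi|/2)\le|\sin\varphi|/L$. Also $e^{ap}-1\le2ap$, since $ap\le1$. Hence $|\sin\varphi|\le2Lap/(\pi-1)\le Lap$, and $|\varphi|\le2Lap$. As $p$ divides $q$, we obtain $\lambda^q=e^{-aq+i\psi}$ with $|\psi|\le2L\,aq$.

\emph{Step 4: conclusion.} If $\lambda\neq0$ is not slow, then $\lambda^q=e^{-aq+i\psi}$ with $|\psi|=|\theta|q\le(\pi/\delta)\,aq$. Thus every nonzero eigenvalue of $P^q$ has the form $\mu=e^{-b+i\psi}$ with $|\psi|\le10\pi L^5b$. Using $be^{-b}\le1-e^{-b}$, we find
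\[
|1-\mu|\le(1-e^{-b})+e^{-b}|\psi|\le(1+10\pi L^5)(1-|\mu|)\le33L^5(1-|\mu|).
\]
The eigenvalue $0$ lies in every $K_\sigma$. The asymptotic form of the bound is (R2).
\end{proof}

The bound on $\chi(P)$ is sharp up to the factor $33L^5$, because the index of a permutation matrix equals its order.

\section{The approximation scheme and its optimality}\label{sec:scheme}

We first replace the matrix powers in \eqref{Tan} by piecewise polynomial functions of the waiting time. The best waiting time can then be found without listing the candidates.

\subsection{Polynomial approximation in the elapsed time}

\begin{lemma}\label{lem:diff}
Let $M$ be an $L\times L$ matrix with $\norm M\le1$, and let $D\ge2L$. For all integers $t,k\ge0$,
\begin{equation}\label{remainder}
\Big\lVert M^{t+k}-\sum_{j<D}\binom kjM^t(M-I)^j\Big\rVert\le\binom kD\norm{M^t(M-I)^D}.
\end{equation}
If the spectrum of $M$ lies in $K_\sigma$ and $k\le t/(4\sigma)$, the right-hand side is at most $(8t^2)^L2^{-D}$.
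\end{lemma}

\begin{proof}
Induction on $D$ gives the identity
\[
z^k-\sum_{j<D}\binom kj(z-1)^j=(z-1)^D\sum_{i=0}^{k-D}\binom{k-1-i}{D-1}z^i .
\]
The coefficients in the last sum are nonnegative and add up to $\binom kD$. This proves \eqref{remainder}.

For the second claim we may assume $t\ge D$, since otherwise $\binom kD=0$. Let $\phi(z)=z^t(z-1)^D$, and let $\mu_1,\dots,\mu_L$ be the eigenvalues of $M$, with multiplicity. Newton's interpolation formula and the Cayley--Hamilton theorem give
\[
\phi(M)=\sum_{j=0}^{L-1}\phi[\mu_1,\dots,\mu_{j+1}]\prod_{i=1}^{j}(M-\mu_iI).
\]
The product has norm at most $2^j$. Since $K_\sigma$ is convex, the Hermite--Genocchi formula bounds the divided difference by the maximum of $|\phi^{(j)}|/j!$ over $K_\sigma$.

Let $z\in K_\sigma$ and $s=1-|z|$. By Leibniz's rule, and since $t-L\ge t/2$,
\begin{align*}
\frac{|\phi^{(j)}(z)|}{j!}&\le\binom{t+D}{j}2^L|z|^{t-L}|z-1|^{D-L}\\
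&\le(2t)^j2^Le^{-st/2}(\sigma s)^{D-L}\le(2t)^j2^L\Big(\frac{2\sigma D}{et}\Big)^{D-L},
\end{align*}
where the last step maximises over $s$. Summing over $j$ gives $\norm{\phi(M)}\le(8t)^L(2\sigma D/(et))^{D-L}$. Moreover $\binom kD\le(ek/D)^D\le(et/(4\sigma D))^D$. The product of these two bounds is
\[
(8t)^L\,2^{-D}\Big(\frac{et}{2\sigma D}\Big)^L\le(8t^2)^L2^{-D}.\qedhere
\]
\end{proof}

The estimate does not involve the conditioning of the eigenvectors. Also, the right-hand side of \eqref{remainder} can be computed, so it serves as an error certificate. The algorithm below therefore needs neither the eigenvalues nor the value of $\chi$.

\begin{prop}\label{prop:compress}
Let a stochastic matrix $P$ and $\gamma\in(0,1)$ be rational, of length at most $\ell$. Let $N\ge2$ and $\eta\in(0,1)$, and write $b=\ell+\log N+\log(1/\eta)$. In time $\chi(P)\poly(b)$ one can compute a partition of $\{0,\dots,N\}$ into $O(\chi(P)\log N)$ arithmetic progressions, and a matrix function $R$, such that
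\[
\norm{R(n)-(\gamma P)^n}\le\eta,\qquad0\le n\le N.
\]
On each progression, $R$ is a rational polynomial whose degree and coefficient lengths are at most $\poly(b)$.
\end{prop}

\begin{proof}
Put $D=2L+\lceil L\log_2(8N^2)+\log_2(8/\eta)\rceil$.

\emph{The test.} For a trial pair $(q,\sigma)$ of positive integers, let $M=(\gamma P)^q$ and
\[
t_0=0,\qquad k_i=\lfloor t_i/(4\sigma)\rfloor,\qquad t_{i+1}=t_i+k_i+1 .
\]
We keep the indices with $t_i\le N$. There are $O(\sigma\log N)$ of them, because $t_1=1$ and $t_{i+1}\ge(1+1/(4\sigma))t_i$. Compute each number
\[
\Gamma_i=\binom{k_i}{D}\norm{M^{t_i}(M-I)^D}
\]
to within $\eta/8$, and accept the pair if all computed values are at most $\eta/4$. An accepted pair has $\Gamma_i\le\eta/2$ for all $i$.

If $\sigma\ge\sigma(P^q)$, the spectrum of $M$ lies in $K_\sigma$, as this set is convex and contains $0$. Lemma \ref{lem:diff} then gives $\Gamma_i\le\eta/8$, and the pair is accepted.

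\emph{The search.} In rounds $\kappa=1,2,4,\dots$, test all pairs in which $\sigma$ is a power of two and $q\sigma\le\kappa$. Stop at the first accepted pair. This happens in a round with $\kappa\le4\chi(P)$. By Theorem \ref{thm:PF}, $\log\kappa\le\poly(L)$ throughout.

\emph{The output.} For the accepted pair, the progressions are
\[
\{s+q(t_i+k):0\le k\le k_i\}\cap[0,N],\qquad0\le s<q.
\]
There are $O(q\sigma\log N)$ of them. On each one put $R(n)=\sum_{j<D}\binom kjC_{s,i,j}$, where $C_{s,i,j}$ approximates $(\gamma P)^sM^{t_i}(M-I)^j$ to within $\eta/(2DN^D)$. By \eqref{remainder}, the error is at most $\Gamma_i+\eta/2\le\eta$.

\emph{The cost.} Every matrix needed above is an integer combination of at most $D+1$ powers $(\gamma P)^m$ with $m\le q(N+D+1)$. The absolute values of the coefficients sum to at most $2^D$. Compute the powers by repeated squaring, rounding all entries down to $p$ binary places. The rounded matrices are substochastic, so by induction the error in the $m$-th power, $m\geq1$, is at most $(2m-1)L2^{-p}$. Thus $p=\poly(b)$ is enough.

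One test costs $\sigma\poly(b)$. Round $\kappa$ contains at most $\kappa/\sigma$ pairs for each of the $1+\log_2\kappa$ values of $\sigma$, so it costs $\kappa\poly(b)$. The output costs $q\sigma\poly(b)$. The total is $\chi(P)\poly(b)$.
\end{proof}

\subsection{Solving the QVI}

\begin{thm}\label{thm:scheme}
There is a deterministic algorithm which, given the data of Problem \ref{prob} and $\varepsilon\in(0,1)$, computes a vector $U$ with $\norm{U-V}\le\varepsilon$ and an $\varepsilon$-optimal schedule in time
\[
\chi\cdot\poly\big(\ell,\log(1/\varepsilon)\big).
\]
Any entry $v^n_{a,x}$ can be computed to within $\varepsilon$ in time $\chi\cdot\poly(\ell,\log(1/\varepsilon),\log n)$.
\end{thm}

\begin{proof}
Put $\delta=(1-\gamma)\varepsilon/(6L)$. Let $\eta$ be the largest power of two with $3B\eta\le(1-\gamma)\delta$, and let $N=\lceil\log_2(1/\eta)/(1-\gamma)\rceil$. Then $\gamma^N\le\eta$, and both $\log N$ and $\log(1/\eta)$ are at most $\poly(\ell,\log(1/\varepsilon))$.

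Apply Proposition \ref{prop:compress} to each $P_a$ to obtain $R_a$, and set $R_a(\infty)=0$. Define
\[
\widetilde\T U=\max_{a\in A,\ n\in\{1,\dots,N,\infty\}}\big(w_a+R_a(n)(U-w_a-c\one)\big).
\]
If $\norm U\le2B$, then $\norm{U-w_a-c\one}\le3B$. Each term above is then within $3B\eta$ of $T_{a,n}U$. For $n>N$, the vector $T_{a,n}U$ is within $3B\eta$ of $w_a$. Hence
\begin{equation}\label{Tclose}
\norm{\widetilde\T U-\T U}\le(1-\gamma)\delta\qquad\text{for }\norm U\le2B.
\end{equation}
Consider the linear programme
\begin{equation}\label{LP}
\text{minimise }\sum_xU_x\quad\text{subject to}\quad\norm U\le2B,\quad U\ge\widetilde\T U .
\end{equation}

\emph{Accuracy.} By \eqref{Tclose}, the vector $V+\delta\one$ is feasible. Any feasible $U$ satisfies $\T(U+\delta\one)\le\T U+\gamma\delta\one\le U+\delta\one$, so $U+\delta\one\ge V$. For a minimiser $U$, the numbers $U_x+\delta-V_x$ are therefore nonnegative, with sum at most $2L\delta$. Thus $\norm{U-V}\le2L\delta$.

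Let $\pi$ attain the maxima in $\widetilde\T U$. Then $T^\pi U\ge\T U-2\delta\one$, and consequently
\[
T^\pi V\ge V-(2+4L)\delta\one\ge V-(1-\gamma)\varepsilon\one .
\]
Iterating $T^\pi$ shows that $\pi$ is $\varepsilon$-optimal.

\emph{Running time.} The programme \eqref{LP} has $L$ variables, and each of its inequalities has polynomial length. To separate a rational point, we check the box and the constraints with $n=\infty$. Then, for each state, action and progression, we maximise a rational polynomial in one variable over an interval of integers.

Each such maximisation takes polynomial time. Indeed, for a nonconstant polynomial, Sturm sequences and bisection locate the intervals $[j,j+1]$ that contain a zero of the derivative. The maximum is attained at an end point of one of these intervals, or of the whole range. Hence one separation costs $\chi\cdot\poly(\ell,\log(1/\varepsilon))$, and (R3) gives the stated bound. The same maximisations produce $\pi$.

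\emph{Entries of $v$.} In \eqref{vformula}, replace $V$ by $U$ and $P_a^n$ by a substochastic approximation within $\eta$. Replace $(\gamma P_a)^k$ by $R_a(k)$ for $k\le N$, and by $0$ otherwise. The total change is at most $2L\delta+7B\eta\le\varepsilon$. The resulting maximum over $k$ is computed as above.
\end{proof}

Combining this with Proposition \ref{prop:small} and Theorem \ref{thm:PF} gives the following.

\begin{cor}
Every instance of Problem \ref{prob} can be solved to accuracy $\varepsilon$ in time $g(L)\poly(\ell,\log(1/\varepsilon))$. The time is $\poly(\ell,\log(1/\varepsilon))$ if each $P_a$ has either a real spectrum or diagonal entries at least $1/\poly(\ell)$. If an entry $v^n_{a,x}$ is requested, $\log n$ is counted in $\ell$.
\end{cor}

\subsection{A matching conditional lower bound}

\begin{thm}\label{thm:hard}
Computing $V_x$ to within a given $\varepsilon$ is NP-hard, even with two actions and $1/\varepsilon\le\poly(\ell)$. Under SETH, there is no $\delta>0$ for which it can be done in time $\chi^{1-\delta}\poly(\ell,1/\varepsilon)$.
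\end{thm}

\begin{proof}
Fix $k\ge3$. Take a $k$-CNF formula with $\nu$ variables and $m=O(\nu^k)$ distinct nonempty clauses. Put $b=\lceil2\log_2\nu\rceil$ and split the variables into $\lceil\nu/b\rceil$ blocks of size at most $b$. Assign distinct primes $p_j\in(2^b,2^{b+1})$ to the blocks. By the prime number theorem there are enough of them for large $\nu$, and a sieve finds them in polynomial time.

An integer $n$ encodes an assignment: block $j$ receives the lowest binary digits of $n\bmod p_j$. By the Chinese remainder theorem, every assignment is encoded by some $n\in\{1,\dots,q\}$, where
\[
q=\prod_jp_j\le2^{(b+1)(\nu/b+1)}=2^{\nu+o(\nu)}.
\]

We now build an instance of the toy problem. For clause $i$, let $q_i\le2^{k(b+1)}$ be the product of the primes of the blocks that it meets. Create a directed cycle with states $\mathbb{Z}/q_i\mathbb{Z}$. A position on this cycle determines the values of the variables in the clause. Let $f=2$ at the positions that satisfy the clause, and $f=1$ at the others.

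The matrix $P$ advances each cycle by one step. From an extra state $x_0$, with $f_{x_0}=0$, it moves to position $1$ of a uniformly chosen cycle. Take
\[
c=2-\frac1{2m},\qquad\gamma=1-\frac1{2q}.
\]
For fixed $k$, the instance has length polynomial in $\nu$.

We have $P^nf-c\one\le\one/(2m)$, so Lemma \ref{lem:toy} applies. If the assignment encoded by $n$ violates $j$ clauses, then $y_n=(1/2-j)/m$. Hence $V_{x_0}=0$ if the formula is unsatisfiable. Otherwise $V_{x_0}\ge\gamma^q/(2m)\ge1/(4m)$. Accuracy $1/(10m)$ separates the two cases, which proves NP-hardness.

The spectrum of $P^q$ lies in $\{0,1\}$, so $\chi\le q$. An algorithm as in the statement, where we may assume $\delta<1$, would decide $k$-SAT in time $2^{(1-\delta)\nu+o(\nu)}$ for every $k$. This contradicts SETH.
\end{proof}

\begin{rem}
Under SETH, Theorems \ref{thm:scheme} and \ref{thm:hard} determine the optimal power of $\chi$. They do not show that $g(L)$ is the best possible factor in terms of $L$ alone.
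\end{rem}

\section{Exact solutions}\label{sec:exact}

By Proposition \ref{prop:reduction}, the entries of the solution are rational and an optimal policy has a finite description. Call an integer $N$ a \emph{cut-off} if some optimal schedule has all its waiting times in $\{1,\dots,N,\infty\}$. A cut-off always exists, and it turns the OCM into a finite problem. We now ask whether one can be computed.

\subsection{Equivalence with the Positivity problem}

\begin{lemma}\label{lem:sign}
Let $P$ be a rational stochastic matrix of size at most $L$, where $L\ge2$. Let $u$ be a rational vector, $x$ a state and $n_0\ge0$, and put $y_n=(P^nu)_x$. Then $\limsup_ny_n$ is rational and computable. If it is nonzero, one can decide whether $y_n\le0$ for all $n\ge n_0$. If it is zero, this can be decided with an oracle for Positivity of order $L-1$.
\end{lemma}

\begin{proof}
Let $d=L!$ and $Q=P^d$. The recurrent classes of $Q$ are aperiodic. Hence $Q^t$ converges to the projection $\Pi$ onto $\ker(I-Q)$ along the range of $I-Q$, which is rational and computable. For $n_0\le s<n_0+d$,
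\[
y_{s+dt}=\bar y_s+\big(P^sQ^t(I-\Pi)u\big)_x,\qquad\bar y_s=(P^s\Pi u)_x .
\]
The last term is bounded by $\norm{Q^t(I-\Pi)u}$, which is nonincreasing in $t$ and tends to zero. Thus $\limsup_ny_n=\max_s\bar y_s$.

If some $\bar y_s>0$, the answer is negative. For a class with $\bar y_s<0$, we check the terms one by one until the above norm falls below $|\bar y_s|$. For a class with $\bar y_s=0$, note that $(I-\Pi)u$ lies in $\ker\Pi$, a rational $Q$-invariant subspace of dimension at most $L-1$. By the Cayley--Hamilton theorem on this subspace, $(-y_{s+dt})_{t\ge0}$ is a computable linear recurrence of order at most $L-1$. We pass it to the oracle.
\end{proof}

\begin{thm}\label{thm:exact}
Let $L\ge2$. For the models of Problem \ref{prob} with at most $L$ states, each of the following tasks is Turing equivalent to the Positivity problem of order $L-1$:
\begin{enumerate}
\item[(a)] deciding whether $V_x>\theta$, for a given state $x$ and rational $\theta$;
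\item[(b)] computing a given entry $v^n_{a,x}$ as a fraction;
\item[(c)] computing an optimal schedule;
\item[(d)] computing a cut-off.
\end{enumerate}
The reductions are uniform in $L$. The reduction from Positivity needs only two actions and $\gamma=1/2$.
\end{thm}

\begin{proof}
\emph{Positivity solves (b), (c) and (d).} Enumerate the countably many schedules. For each $\pi$, compute $U=V^\pi$. Since $\T U\ge T^\pi U=U$, the schedule is optimal if and only if $\T U\le U$. For each $x$ and $a$, put
\[
\Delta=U_x-w_{a,x},\qquad y_n=\big(P_a^n(U-w_a-c\one)\big)_x .
\]
The condition to be checked for this pair is
\begin{equation}\label{test}
\Delta\ge0\quad\text{and}\quad\gamma^ny_n\le\Delta\quad\text{for all }n\ge1 .
\end{equation}
If $\Delta<0$, it fails. If $\Delta>0$, only a computable finite range of $n$ matters, because $|y_n|\le\norm{U-w_a-c\one}$. If $\Delta=0$, Lemma \ref{lem:sign} decides it. An optimal schedule exists, so the enumeration stops. This solves (c) and (d), and yields $V$.

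For (b), use Lemma \ref{lem:sign} to decide whether the maximum in \eqref{vformula} is zero. If it is not, search for a positive term. As the terms decay geometrically, only a computable finite range of $k$ can give a larger one.

\emph{Each of (b), (c) and (d) solves (a).} Both (b) and (c) yield $V$ directly. Given a cut-off, $V$ is the maximum of finitely many vectors $V^\pi$.

\emph{Task (a) solves Positivity.} Let $k=L-1$. Write the given recurrence as $u_n=\alpha^{\top}C^n\beta$, with $\alpha,\beta\in\Q^k$ and a rational $k\times k$ companion matrix $C$. If the first $k$ terms vanish, the sequence is zero. If the first nonzero term is negative, the answer is immediate. Otherwise, after shifting and scaling, we may assume $u_0=1-1/L$.

We embed the sequence in a chain in the manner of \cite{Vah}. Let
\[
J=\frac1L\one\one^{\top},\qquad H=\{z\in\Q^L:\one^{\top}z=0\},\qquad z_0=(I-J)e_1\in H .
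\]
Since $\alpha^{\top}\beta=e_1^{\top}z_0\ne0$, there is a rational isomorphism $S:\Q^k\to H$ that sends $\beta$ to $z_0$ and $\ker\alpha^{\top}$ onto $H\cap\ker e_1^{\top}$. It satisfies $e_1^{\top}S=\alpha^{\top}$. Put $E=SCS^{-1}(I-J)$. Then $EJ=JE=0$, and $e_1^{\top}E^ne_1=u_n$ for $n\ge1$.

With $\eta=1/(2L(1+\norm E))$, the matrix $P=J+\eta E$ is stochastic, and $P^n=J+\eta^nE^n$ for $n\geq1$. Consider the toy problem with this $P$ and
\[
x_0=1,\qquad f=\one-e_1,\qquad c=1-1/L,\qquad\gamma=1/2 .
\]
Then $P^nf-c\one=-\eta^nE^ne_1$. Its entries are at most $1$, so Lemma \ref{lem:toy} applies with $y_n=-\eta^nu_n$. Hence $V_1>0$ if and only if some $u_n$ is negative.
\end{proof}

\begin{cor}\label{cor:exact}
The vector $V$, an optimal schedule and any entry of $v$ can be computed exactly, without an oracle, in each of the following cases:
\begin{enumerate}
\item[(i)] $L\le6$;
\item[(ii)] $L\le10$ and every $P_a$ is diagonalisable;
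\item[(iii)] every $P_a$ has a real spectrum;
\item[(iv)] $c$ lies outside a set of at most $L|A|$ real numbers, which depends only on $(P_a,r_a)_{a\in A}$ and $\gamma$. The algorithm need not know this set.
\end{enumerate}
\end{cor}

\begin{proof}
Cases (i) and (ii) follow from (R4). In (ii), the restriction of $Q$ to $\ker\Pi$ in Lemma \ref{lem:sign} is diagonalisable, so its minimal polynomial has no repeated roots.

In case (iii), $d$ is even, so the recurrences passed to the oracle have nonnegative real roots. After finitely many terms, such a sequence is either zero or a sum of terms $Ct^j\mu^t$, with computable real algebraic $C\ne0$ and $\mu>0$. The term with the largest $\mu$, and then the largest $j$, dominates from a computable index onwards. This decides Positivity.

For (iv), regard $V$ as a function of the real parameter $c>0$. It is nonincreasing, because $\T$ is monotone in its argument and nonincreasing in $c$. Hence each of the $L|A|$ functions
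\[
c\mapsto\limsup_n\big(P_a^n(V(c)-w_a)\big)_x-c
\]
is strictly decreasing and has at most one zero. Run the enumeration in the proof of Theorem \ref{thm:exact}, but skip every schedule whose test \eqref{test} would call the oracle. If $c$ is none of these zeros, an optimal schedule is not skipped, so the algorithm stops with a correct answer. The computation of $v$ needs no oracle for the same reason.
\end{proof}

\begin{rem}
An algorithm for all models with seven states would decide Positivity of order $6$. Ouaknine and Worrell \cite{OW1} show that this would in turn make the Diophantine approximation types of a family of transcendental numbers computable.
\end{rem}

\subsection{Attainable rewards}

We close the section with the question of whether some policy earns at least $\theta$. It differs from task (a) only in the case of equality, and yet it can be decided unconditionally.

\begin{thm}\label{thm:attain}
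Let $\theta$ be rational, and count it in the length $\ell$. If $V_x\ge\theta$, then $V^\pi_x\ge\theta$ for a schedule $\pi$ whose finite waiting times are at most $2^{\poly(\ell)}$. Deciding whether $V_x\ge\theta$ is NP-hard and lies in $\mathrm{NP}^{\mathrm{PosSLP}}\subseteq\mathrm{PSPACE}$.
\end{thm}

\begin{proof}
Let $\pi^*$ be optimal. For $N\ge0$, obtain $\pi_N$ from $\pi^*$ by replacing all waiting times above $N$ with $\infty$. Let $d\le2^{\poly(\ell)}$ be a common denominator of $c$, $\theta$ and all entries of $\gamma P_a$ and $w_a$.

By \eqref{Tan}, $V^{\pi_N}$ solves a system $(I-M)U=z$ with $\norm M\le\gamma$, whose entries have denominators dividing $d^{N+1}$. The integer matrix $d^{N+1}(I-M)$ has determinant at most $(2d^{N+1})^L$ in absolute value. So if $V^{\pi_N}_x<\theta$, Cramer's rule gives
\begin{equation}\label{gap}
\theta-V_x^{\pi_N}\ge(2d)^{-2L(N+1)} .
\end{equation}

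In that case $\pi_N\ne\pi^*$. Let $m$ be the least finite waiting time of $\pi^*$ above $N$. By \eqref{Tan}, $\norm{T^{\pi_N}V-V}\le2B\gamma^m$, and therefore
\[
\theta-V_x^{\pi_N}\le\norm{V-V^{\pi_N}}\le\frac{2B\,e^{-(1-\gamma)m}}{1-\gamma}.
\]
Comparison with \eqref{gap} yields $m\le K(N+1)$, where
\[
K=\frac{2L\ln(2d)+\ln(2B/(1-\gamma))}{1-\gamma}\le2^{\poly(\ell)} .
\]
Start from $N=0$, and replace $N$ by $m$ as long as $V^{\pi_N}_x<\theta$. The schedule $\pi^*$ has at most $L$ finite waiting times, so there are at most $L$ replacements. We end with $V_x^{\pi_N}\ge\theta$ and $N+1\le(K+1)^L$.

To decide the problem, guess such a schedule $\pi$, with its waiting times in binary. Its linear system has $\det(I-M)>0$, as $\norm M<1$. By Cramer's rule, $V^\pi_x\ge\theta$ is then a sign condition on a rational combination of two determinants. Repeated squaring and a division-free determinant algorithm \cite{Ber} compute this quantity by a straight-line programme of polynomial length. Carrying numerators and positive denominators separately turns the sign test into a PosSLP query, and (R5) applies. NP-hardness follows from the proof of Theorem \ref{thm:hard}, with $\theta=1/(4m)$.
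\end{proof}

\section{Observation costs in continuous time}\label{sec:ct}

We finally turn to the model of \cite{WSK}, a discretisation of which is solved in \cite{RT}. The data are generator matrices $G_a$, reward rates $\rho_a$, a discount rate $\beta>0$ and a cost $c>0$. Put $H_a=G_a-\beta I$ and $W_a=-H_a^{-1}\rho_a$. For $t\in(0,\infty]$, define
\[
S_{a,t}U=\int_0^te^{sH_a}\rho_a\,ds+e^{tH_a}(U-c\one)=W_a+e^{tH_a}(U-W_a-c\one).
\]
A schedule $\pi$ now has waiting times $t(x)\in(0,\infty]$. Its value $Y^\pi$ is the fixed point of $(S^\pi U)_x=(S_{a(x),t(x)}U)_x$. The value of the problem is $Y=\sup_\pi Y^\pi$.

The periodicity behind Theorem \ref{thm:hard} cannot occur here. Moreover, the scheme of Section \ref{sec:scheme} allows an exponentially small time step at polynomial cost.

\begin{thm}\label{thm:ct}
For arbitrary rational data $(G_a,\rho_a)_{a\in A}$, $\beta>0$ and $c>0$ of length $\ell$, and $\varepsilon\in(0,1)$, one can compute $Y$ to within $\varepsilon$, and a schedule with $Y^\pi\ge Y-\varepsilon\one$, in deterministic time $\poly(\ell,\log(1/\varepsilon))$.
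\end{thm}

\begin{proof}
Let $\mathcal{S}U=\sup_{a,t}S_{a,t}U$ and $B=1+c+\max_a\norm{\rho_a}/\beta$. The map $\mathcal S$ is monotone and convex, and $\mathcal S(B\one)\le(B-c)\one$.

\emph{Step 1: $Y$ is the least vector with $\mathcal SY\le Y$.} If $\mathcal SU\le U$, then $S^\pi U\le U$ for all $\pi$, and so $Y\le U$. In particular $W_a\le Y\le B\one$, so that $\norm Y\le B$.

Restricting the supremum in $\mathcal S$ to $t\in[\tau,\infty]$, with $\tau>0$, gives a contraction in which the supremum is attained. Its fixed point $Y_\tau$ is the best value among schedules with waiting times at least $\tau$. Thus $Y_\tau\uparrow Y$ as $\tau\downarrow0$. Passing to the limit in $S_{a,t}Y_\tau\le Y_\tau$ gives $\mathcal SY\le Y$.

\emph{Step 2: discretisation.} Let $\Lambda=\max_a\norm{H_a}\ge\beta$. For a step $h\le1/(4\Lambda)$, define a discrete model with the same cost $c$ by
\[
\gamma=1-h\beta,\qquad\gamma P_a=I+hH_a,\qquad r_a=h\rho_a .
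\]
It has $w_a=W_a$ and the same constant $B$, and $\T(B\one)\le(B-c)\one$ by \eqref{Tan}. Each $P_a$ is stochastic with diagonal entries at least $3/4$. By Proposition \ref{prop:small}, $\chi\le3L$, whatever the value of $h$.

Put $\kappa=2h\Lambda^2/\beta$. Both $I+hH_a$ and $e^{hH_a}$ have norm at most $e^{-h\beta}$, and they differ by at most $h^2\Lambda^2$. Telescoping gives
\begin{equation}\label{euler}
\norm{(\gamma P_a)^n-e^{nhH_a}}\le nh^2\Lambda^2e^{-(n-1)h\beta}\le\kappa\,(1-e^{-nh\beta}).
\end{equation}
Every finite $t>0$ is within $h$ of some $nh$ with $n\geq1$, and then $\norm{e^{tH_a}-e^{nhH_a}}\le h\Lambda\le\kappa/2$. Therefore
\[
\norm{\mathcal SU-\T U}\le\xi\coloneqq3B\kappa\qquad\text{for }\norm U\le B .
\]
Choose $h\le1/(4\Lambda)$ as the largest power of two for which $2B\xi/c\le\varepsilon/4$. Then $\xi\le\min\{c,\varepsilon/4\}$, and the discrete model has length $\poly(\ell,\log(1/\varepsilon))$.

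\emph{Step 3: comparison.} We use the standard device of mixing with a strict supersolution. Let $\theta=\xi/c$ and $U=(1-\theta)Y+\theta B\one$. By convexity,
\[
\T U\le(1-\theta)(Y+\xi\one)+\theta(B-c)\one\le U .
\]
Hence $V\le U\le Y+2B\theta\one$. By Step 1, the same argument works with $(\T,V)$ and $(\mathcal S,Y)$ exchanged. Thus $\norm{V-Y}\le\varepsilon/4$.

Now apply Theorem \ref{thm:scheme} with accuracy $\varepsilon/4$. In polynomial time it returns a vector within $\varepsilon/2$ of $Y$, and a schedule $\pi$ with $V^\pi\ge Y-(\varepsilon/2)\one$ and $\norm{V^\pi}\le B$. Use this schedule in continuous time, with $t(x)=hn(x)$. By \eqref{euler},
\[
|Y_x^\pi-V_x^\pi|\le e^{-\beta t(x)}\norm{Y^\pi-V^\pi}+2B\kappa\,(1-e^{-\beta t(x)}).
\]
At a state where the left-hand side is largest, this gives $\norm{Y^\pi-V^\pi}\le2B\kappa\le\varepsilon/4$. Hence $Y^\pi\ge Y-\varepsilon\one$.
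\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AAOW} S.~Akshay, T.~Antonopoulos, J.~Ouaknine and J.~Worrell. Reachability problems for Markov chains. \emph{Inform. Process. Lett.}, 115, 2015.

\bibitem{ABKM} E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen and P.~B. Miltersen. On the complexity of numerical analysis. \emph{SIAM J. Comput.}, 38, 2009.

\bibitem{AF} R.~F. Anderson and A.~Friedman. Optimal inspections in a stochastic control problem with costly observations. \emph{Math. Oper. Res.}, 2, 1977.

\bibitem{Ber} S.~J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. \emph{Inform. Process. Lett.}, 18, 1984.

\bibitem{BP} V.~D. Blondel and N.~Portier. The presence of a zero in an integer linear recurrent sequence is NP-hard to decide. \emph{Linear Algebra Appl.}, 351--352, 2002.

\bibitem{BKKNR} T.~Br\'azdil, L.~Koren\v{c}iak, J.~Kr\v{c}\'al, P.~Novotn\'y and V.~\v{R}eh\'ak. Optimizing performance of continuous-time stochastic systems using timeout synthesis. In \emph{QEST}, 2015.

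\bibitem{CD} K.~Chatterjee and L.~Doyen. Stochastic processes with expected stopping time. In \emph{LICS}, 2021.

\bibitem{DD} N.~Dmitriev and E.~Dynkin. On characteristic roots of stochastic matrices. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 10, 1946.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HKZ} Y.~Huang, V.~Kavitha and Q.~Zhu. Continuous-time Markov decision processes with controlled observations. arXiv:1907.06128, 2019.

\bibitem{HZ} Y.~Huang and Q.~Zhu. Self-triggered Markov decision processes. arXiv:2102.08571, 2021.

\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.}, 62, 2001.

\bibitem{KN} V.~Kapoor and J.~Nair. MDPs with a state sensing cost. arXiv:2505.03280, 2025.

\bibitem{Kar} F.~I. Karpelevich. On the characteristic roots of matrices with nonnegative elements. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 15, 1951.

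\bibitem{KS} R.~B. Kellogg and A.~B. Stephens. Complex eigenvalues of a non-negative matrix with a specified graph. \emph{Linear Algebra Appl.}, 20, 1978.

\bibitem{KKR} L.~Koren\v{c}iak, A.~Ku\v{c}era and V.~\v{R}eh\'ak. Efficient timeout synthesis in fixed-delay CTMC using policy iteration. In \emph{MASCOTS}, 2016.

\bibitem{Lan} E.~Landau. \"Uber die Maximalordnung der Permutationen gegebenen Grades. \emph{Arch. Math. Phys.} (3), 5, 1903.

\bibitem{NZ} B.~Nagy and J.~Zem\'anek. A resolvent condition implying power boundedness. \emph{Studia Math.}, 134, 1999.

\bibitem{OW1} J.~Ouaknine and J.~Worrell. Positivity problems for low-order linear recurrence sequences. In \emph{SODA}, 2014.

\bibitem{OW2} J.~Ouaknine and J.~Worrell. On the Positivity problem for simple linear recurrence sequences. In \emph{ICALP}, 2014.

\bibitem{PB1} J.~Piribauer and C.~Baier. On Skolem-hardness and saturation points in Markov decision processes. arXiv:2004.11441, 2020.

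\bibitem{PB2} J.~Piribauer and C.~Baier. Positivity-hardness results on Markov decision processes. arXiv:2302.13675, 2023.

\bibitem{RT} C.~Reisinger and J.~Tam. Markov decision processes with observation costs: framework and computation with a penalty scheme. arXiv:2201.07908, 2022.

\bibitem{SS} D.~Sch\"otzau and C.~Schwab. Time discretization of parabolic problems by the $hp$-version of the discontinuous Galerkin finite element method. \emph{SIAM J. Numer. Anal.}, 38, 2000.

\bibitem{SM} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. In \emph{STOC}, 1973.

\bibitem{Vah} M.~Vahanwala. Skolem and Positivity completeness of ergodic Markov chains. \emph{Inform. Process. Lett.}, 186, 2024.

\bibitem{WSK} S.~Winkelmann, C.~Sch\"utte and M.~von Kleist. Markov control processes with rare state observation: theory and application to treatment scheduling in HIV-1. \emph{Commun. Math. Sci.}, 12, 2014.

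\end{thebibliography}

\end{document}
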